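# On the price of adding a dense signal to a sparse one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lasso predicts a sparse signal with small risk $R_1$ when the design has good restricted eigenvalues. Linear shrinkage predicts a dense signal with small risk $R_2$ when a few principal components carry it. We ask whether the sum of two such signals, which is the target of the lava estimator, can be predicted with risk of order $R_1+R_2$. Exhaustive search achieves this, but lava pays a cross term $\sqrt{\mu R_1R_2}$, where $\mu$ is the largest eigenvalue of the Gram matrix. We prove that a suitably tuned version of lava has risk $O(R_1+R_2+\sqrt{\mu R_1R_2})$ on every design. We then exhibit restricted isometry designs on which every symmetric convex penalty incurs the cross term, however it is tuned. Finally, assuming that negatively spiked sparse PCA is hard, we show that no polynomial-time predictor improves on the cross term by a polynomial factor, over a two-parameter range of regimes. The sum of two easy prediction problems can therefore be hard, and in these regimes lava attains the best exponent available in polynomial time.

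## 1. Introduction

High-dimensional prediction has two standard tools, each with a well-understood guarantee. If the coefficient vector has $s$ non-zero entries and the design satisfies a restricted eigenvalue condition, the lasso has total prediction risk of order $s\log p$; see Bickel et al. (2009). If the coefficient vector has a small Euclidean norm, ridge or principal component regression has a risk governed by the spectrum of the design; see Donoho et al. (1990) and Hsu et al. (2014).

Chernozhukov et al. (2017) combined the two settings in the model
$$
Y=X\theta+U,\qquad \theta=\underbrace{\beta}_{\text{dense}}+\underbrace{\delta}_{\text{sparse}},\qquad U\sim N(0,I_n).\tag{1.1}
$$
They proposed the lava estimator $\widehat\theta=\widehat\beta+\widehat\delta$, where
$$
(\widehat\beta,\widehat\delta)\in\arg\min_{\beta,\delta}\Big\{\|Y-X(\beta+\delta)\|^2+\lambda_2\|\beta\|^2+\lambda_1\|\delta\|_1\Big\}.\tag{1.2}
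$$
Their deviation bound has the form of a lasso term plus a ridge term. The lasso term, however, involves a design impact factor of the *ridge-transformed* regressors. A good restricted eigenvalue for $X$ need not survive that transformation.

This leaves a basic question. Suppose that, on a given design, the lasso could predict $X\delta$ with risk $R_1$ and linear shrinkage could predict $X\beta$ with risk $R_2$. Can lava, or any efficient method, predict $X(\beta+\delta)$ with risk of order $R_1+R_2$?

There is no statistical obstacle, since exhaustive search attains this risk. We show that the answer is nevertheless negative, and that the relevant rate is
$$
R_1+R_2+\underbrace{\sqrt{\mu R_1R_2}}_{\text{cross term}},\qquad \mu=\|X'X\|.\tag{1.3}
$$
For standardized regressors $\mu\ge p/n$, and $\mu$ is of order $p$ when they share a strong factor. The cross term can thus be far larger than both risks.

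We establish three results. First, on a simple one-factor design with the restricted isometry property, lava incurs the cross term for every choice of penalty levels. So does every convex penalty that treats the coordinates symmetrically. In one example $R_1\asymp\log p$ and $R_2=O(1)$, while all of these estimators have loss at least of order $\sqrt{p\log p}$.

Second, lava with its dense part confined to leading principal components attains (1.3) on every design, with data-driven tuning. The original lava attains it with oracle tuning unless the rank of $X$ is large.

Third, under a hardness assumption for sparse PCA, the exponent in (1.3) is optimal among all polynomial-time predictors over a range of regimes. Near one end of this range the minimax risk is about $s$ and the best polynomial-time risk is about $s^2$. A gap of this size persists when the dense coefficients are independent Gaussians.

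We close with the relation to earlier work. Ćevid et al. (2020) analyze lava and other spectral transformations under a compatibility condition on the transformed design. They verify it for certain random designs whose population covariance has smallest eigenvalue bounded away from zero. Our results quantify what is lost when only the original design is controlled. In convex demixing, complexities do add when the two structures are randomly oriented (Amelunxen et al., 2014).

Polynomial lower bounds for separable penalties (Zhang et al., 2017) and for efficient algorithms (Zhang et al., 2014; Buhai et al., 2024; Gupte et al., 2024; Kelner et al., 2024) concern purely sparse signals. They necessarily use designs on which the lasso itself fails. Here the lasso attains its usual rate on every $s$-sparse signal, and the difficulty is created by the sum. Celentano and Montanari (2022) study gaps in asymptotic risk for convex penalties under independent Gaussian designs, whereas our gaps are polynomial. To our knowledge, the cross term has not been identified before.

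Section 2 sets up the benchmarks and treats the one-factor design. Section 3 gives the upper bound, Section 4 gives the computational lower bound, and Section 5 lists what remains open. Proofs are collected in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_0$ for the number of non-zero entries of $x$, and $x_J$ for its restriction to $J$. The symbol $\lesssim$ hides an absolute constant. In Section 4 and Appendix C, constants may depend on the fixed exponents. The columns $X_j$ have unit norm, and the risk of a predictor $\widehat f$ is $\mathrm E\|\widehat f-X\theta\|^2$. Dividing by $n$ gives the risk per observation.

## 2. The cross term in a canonical design

### 2.1. The two benchmarks

For $1\le s\le p$ and $r>0$, let
$$
\Theta(s,r)=\{\beta+\delta:\ \|\beta\|\le r,\ \|\delta\|_0\le s\}.
$$
Write the singular value decomposition as $X=\sum_{i\le\rho}\sqrt{d_i}\,u_iv_i'$. Here $\rho$ is the rank, $\mu=d_1\ge\dots\ge d_\rho>0$, and $d_i=0$ for $i>\rho$. Note that $1\le\mu\le p$.

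The compatibility constant $\kappa$ is the largest number in $[0,1]$ such that
$$
\kappa\|\Delta_J\|_1\le\sqrt s\,\|X\Delta\|\quad\text{whenever }|J|\le s\text{ and }\|\Delta_{J^c}\|_1\le3\|\Delta_J\|_1 .
$$
Our benchmarks are
$$
R_1=\frac{s\log(2p)}{\kappa^2},\qquad R_2=\min_{0\le k\le\rho}\{k+r^2d_{k+1}\}.
$$
The first is the usual lasso rate. The second is the maximal risk of the best principal component regression over the ball $\|\beta\|\le r$. It is within a factor 4.44 of the minimax risk over that ball (Donoho et al., 1990), and hence at most 4.44 times the maximal risk of ridge.

We call $X$ *$s$-regular* if it has the restricted isometry property
$$
\tfrac12\|h\|^2\le\|Xh\|^2\le\tfrac32\|h\|^2\quad\text{whenever }\|h\|_0\le100s .
$$
The next lemma collects two standard facts; compare Bickel et al. (2009) and Birgé and Massart (2001).

**Lemma 2.1 (The Risks Add under Exhaustive Search).** *(i) If $X$ is $s$-regular, then $\kappa\ge1/3$. (ii) Let $X$ be any design and let $k$ attain $R_2$. Least squares on $u_1,\dots,u_k$ and the best-fitting $s$ columns of $X$ has risk $\lesssim s\log(2p)+R_2$, uniformly over $\Theta(s,r)$.*

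### 2.2. A one-factor design

Let $J=\{1,\dots,s\}$ and $q=p-s$. For $\bar\mu\ge1$ and $\gamma\in(0,1)$, consider the Gram matrix
$$
S=\begin{pmatrix}I_s&\frac{\alpha}{\sqrt{sq}}\mathbf 1\mathbf 1'\\[2pt] \frac{\alpha}{\sqrt{sq}}\mathbf 1\mathbf 1'&(1-\omega)I_q+\omega\mathbf 1\mathbf 1'\end{pmatrix},\qquad \omega=\frac{\bar\mu-1}{q-1},\qquad \alpha=\sqrt{\bar\mu(1-\gamma^2)}.\tag{2.1}
$$
The first $s$ regressors are orthonormal and the rest are equicorrelated. When $\gamma$ is small, the sum of the first group is nearly proportional to the average of the second.

A *symmetric convex penalty* is a proper convex function $\mathrm{pen}:\mathbb R^p\to(-\infty,\infty]$ that is invariant under permutations and sign changes of the coordinates. Lava uses the penalty
$$
\mathrm{pen}(\theta)=\min_{\beta+\delta=\theta}\{\lambda_2\|\beta\|^2+\lambda_1\|\delta\|_1\}.
$$
Lasso, ridge, elastic net, SLOPE and their constrained versions are further examples. Let $\mathcal E(Y)$ be the set of all vectors that minimize $\|Y-X\vartheta\|^2+\mathrm{pen}(\vartheta)$ for some such penalty. A lower bound over $\mathcal E(Y)$ covers every tuning rule, including one that knows $\theta$.

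**Theorem 2.1 (Every Symmetric Convex Penalty Pays the Cross Term).** *There is an absolute constant $C_0$ with the following property. Let $\bar\mu\ge1$, $r\ge C_0$ and $p\ge C_0\bar\mu s$. Suppose that $T=\sqrt{\bar\mu r^2s\log p}$ satisfies*
$$
C_0(s\log p+r^2)\le T\le p^{0.9}.
$$
*Take $\gamma^2=s\log p/(10T)$ in (2.1). Then $S$ is positive definite, and any $X$ with $X'X=S$ is $s$-regular, with $\bar\mu\le\mu\le\bar\mu+1$ and $R_2\le1+r^2$. Moreover, there is $\theta\in\Theta(s,r)$ such that, with probability at least $0.9$,*
$$
\inf_{\widehat\theta\in\mathcal E(Y)}\|X\widehat\theta-X\theta\|^2\ \ge\ \frac{T}{160}\ \gtrsim\ \sqrt{\mu R_1R_2}.
$$

**Remark 2.1 (One Large Coefficient Suffices).** Take $s=1$, $r=C_0$ and $\bar\mu=p/C_0$, with $p$ large. The lasso has risk $O(\log p)$ on all 1-sparse signals. Ridge with $\lambda_2=\sqrt p$ has variance at most $2$ and squared bias at most $r^2\max(1,p/\bar\mu)=O(1)$ on the whole ball. Yet every lava fit has loss $\gtrsim\sqrt{p\log p}$ on the sum. Corollary 3.1(ii) shows that lava attains this order. ∎

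**Remark 2.2 (The Mechanism).** In the proof, $X\beta$ cancels most of $X\delta$, although $\delta$ is longer than $\beta$ by a factor of about $\sqrt\mu$. To suppress the noise coordinates, a symmetric convex penalty needs a slope of order $\sqrt{\log p}$. It must apply at least that slope to the large coefficients. The resulting charge $\|\delta\|_1\sqrt{\log p}=T$ exceeds the gain from fitting what remains of the signal. This is the conflict between the noise barrier and the large-signal bias of Bellec (2018), brought about here by the dense part. ∎

## 3. Lava in a general design

### 3.1. The estimator and its penalty levels

For $0\le\ell\le\rho$, *lava with $\ell$ components* solves (1.2) subject to $\beta\in\mathrm{span}(v_1,\dots,v_\ell)$. The choice $\ell=\rho$ is the original lava, and $\ell=0$ is the lasso. Given $k\le\ell$ and $t\ge1$, we set
$$
\lambda_1=4\sqrt{2\min(1,d_{k+1})\log(2p)},\qquad \lambda_2=t\,d_{k+1}.\tag{3.1}
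$$
The level $\lambda_1$ only has to dominate the noise outside the first $k$ principal components. Lowering the lasso penalty in correlated designs is an idea of Hebiri and Lederer (2013) and Dalalyan et al. (2017). The factor $t$ shrinks the dense part more than ridge alone would, which limits the damage that the ridge transformation does to the design.

### 3.2. Risk bounds

**Theorem 3.1 (Trading the Sparse Risk against the Dense Risk).** *For every design with $\kappa>0$, all $0\le k\le\ell\le\rho$ and all $t\ge1$, lava with $\ell$ components and penalty levels (3.1) satisfies*
$$
\sup_{\theta\in\Theta(s,r)}\mathrm E\|X\widehat\theta-X\theta\|^2\lesssim\Big(1+\frac\mu t\Big)R_1+k+t\,r^2d_{k+1}+\frac{\ell-k}{t^2}.
$$

No condition is placed on the transformed design. Optimizing over $t$ gives (1.3).

**Corollary 3.1 (The Cross Term Is All That Is Lost).** *The following bounds hold uniformly over $\Theta(s,r)$.*

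*(i) For suitable $k$ and $t$, lava with $k$ components has risk $\lesssim R_1+R_2+\sqrt{\mu R_1R_2}$.*

*(ii) For suitable $k$ and $t$, the original lava has risk $\lesssim R_1+R_2+\sqrt{\mu R_1R_2}+\rho^{1/3}R_2^{2/3}$. The last term can be dropped if $\rho\le\mu R_1$.*

*(iii) The bound in (i) is attained by a polynomial-time procedure that does not know $s$, $r$ or $\kappa$.*

## 4. Lower bounds for all efficient predictors

### 4.1. A key embedding

A dense signal of low complexity can erase exactly those rows of the design that make it regular. What remains can be any matrix at all.

**Theorem 4.1 (Every Sparse Regression Hides in a Regular Design).** *There are absolute constants $C_1,c_1>0$ with the following property. Let $H$ be any $m\times q$ matrix with $\|H\|\le1/10$. Let $D$ and $p$ be integers with $D\ge C_1s\log p$ and $p\ge C_1(D+q)$. One can construct, in randomized polynomial time, a $(D+m)\times p$ matrix $X$ with unit columns such that, with probability at least $1-6e^{-c_1D}$:*

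*(i) $X$ is $s$-regular, $\mu\le5p/D$, and $d_{D+1}\le\|H\|^2$;*

*(ii) for every $s$-sparse $x\in\mathbb R^q$ there is $\beta$ with $\|\beta\|\le3\sqrt{D/p}\,\|x\|$ such that, for $\delta=(x',0')'$,*
$$
X(\beta+\delta)=\begin{pmatrix}0\\ Hx\end{pmatrix}.
$$

**Remark 4.1 (What Additivity Would Imply).** Suppose we observe $Hx$ in standard Gaussian noise, where $H$ is arbitrary, $x$ is $s$-sparse and $\|H\|\|x\|\le A$. Rescale so that $\|H\|=1/10$, and take $p\asymp(A+q)^2$ and $D\asymp s\log p$. Prepending $D$ pure-noise observations gives an instance of (1.1) with a regular design and $R_2\lesssim D$. An efficient predictor with risk $O(R_1+R_2)$ on regular designs would therefore attain the rate $s\log(A+q)$ for sparse regression on *every* design, in time polynomial in $m$, $q$ and $A$. This implication uses no hardness assumption. ∎

### 4.2. The polynomial-time rate

Algorithms may be randomized. As usual in Gaussian reductions, they may use real arithmetic and sample Gaussian variables. A predictor is given $X$, $Y$ and the parameters of the signal class, and may output any vector in $\mathbb R^n$.

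For an integer $L$, let $q=L^2$ and $m=\lfloor L^{2-\eta}\rfloor$. We observe an $m\times(1+q)$ matrix $(y,H)$. Under the *null* law, its entries are independent $N(0,1)$. Under the *planted* law, $x$ is drawn uniformly from the vectors in $\{0,\pm1\}^q$ with $L$ non-zero entries. Given $x$, the rows are independent with law
$$
N\Big(0,\ I-\frac{\xi\xi'}{L+2}\Big),\qquad \xi=(-1,x')'.
$$

**Assumption N (Negatively Spiked Sparse PCA).** *For each fixed $\eta\in(0,0.1]$, no polynomial-time test distinguishes these laws with error probabilities tending to zero as $L\to\infty$.*

This is a special case of the assumption of Buhai et al. (2024), who support it with low-degree and statistical query lower bounds. Kelner et al. (2024) give related evidence.

Let $\mathcal C_s(a,b)$ be the set of pairs $(X,r)$ such that $X$ is $s$-regular and
$$
n,p\le s^3,\qquad R_2\le s^a,\qquad \mu\le s^b.
$$
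Risk over $\mathcal C_s(a,b)$ means the supremum over these pairs and over $\theta\in\Theta(s,r)$. Up to logarithms, the cross term dominates both benchmarks when $1<a<1+b$.

**Theorem 4.2 (The Optimal Exponent in Polynomial Time).** *Fix $a,b$ with $1<a<1+b$ and $a+b\le3$. Over $\mathcal C_s(a,b)$:*

*(i) Exhaustive search has risk $\lesssim s^a$.*

*(ii) Lava with a suitable number of components has risk $\lesssim s^{(1+a+b)/2}\sqrt{\log(2s)}$. The original lava has the same bound on the designs with $n\le s^{1+b}$.*

*(iii) Under Assumption N, for every $\varepsilon>0$, no polynomial-time predictor has risk at most $s^{(1+a+b)/2-\varepsilon}$ for all large $s$. This remains true on the designs with $n\le s^{1+b}$.*

### 4.3. A random dense part

The dense vector in Theorem 4.1 is chosen to cancel the sparse one, but the gap does not depend on such a coincidence. Suppose instead that $\beta\sim N(0,\tau^2I_p)$, independently of $U$, and average the risk over $\beta$. When $\delta=0$, ridge is the Bayes rule and has risk
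$$
R_\tau=\sum_i\frac{\tau^2d_i}{1+\tau^2d_i}.
$$

**Theorem 4.3 (A Gap with Gaussian Dense Coefficients).** *Fix $\varepsilon\in(0,1/2)$. Consider all $s$-sparse $\delta$ and all $(X,\tau)$ such that $X$ is $s$-regular, $n,p\le s^6$ and $R_\tau\le s^{1+\varepsilon}$. Over this class, exhaustive search has risk $\lesssim s^{1+\varepsilon}$. Under Assumption N, no polynomial-time predictor has risk at most $s^{2-\varepsilon}$ for all large $s$.*

## 5. Discussion

Existing analyses of lava place a condition on the transformed design. Our results show that an additive bound cannot be obtained from a restricted isometry condition on the original design alone. This holds unconditionally for lava and, under Assumption N, for every efficient method. What survives is (1.3).

Several questions remain. The matching computational bound covers $1<a<1+b$ and $a+b\le3$. We do not settle the case $a\le1$, where the dense part is the simpler of the two. Nor do we settle $a+b>3$, where the cross term exceeds $s^2$. Theorem 2.1 reaches both regimes, but only for symmetric convex penalties, which exclude post-lava and lava with $0<\ell<\rho$ components. Finally, our lower bounds are worst-case statements over designs, and a particular design with large $\mu$ may have no cross term.

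## Appendix A. Proofs for Section 2

### A.1. A standard lemma

**Lemma A.1.** *Let $Y=f+U$ with $U\sim N(0,I_n)$. Let $\mathcal M$ be a union of $N$ affine subspaces of dimension at most $D$, and let $\widehat f$ be a point of $\mathcal M$ nearest to $Y$. Then*
$$
\mathrm E\|\widehat f-f\|^2\lesssim\mathrm{dist}(f,\mathcal M)^2+D+\log(2N).
$$

*Proof.* Let $f^*\in\mathcal M$ be nearest to $f$. Optimality of $\widehat f$ gives $\|\widehat f-f^*\|^2\le2(Y-f^*)'(\widehat f-f^*)$. The vector $\widehat f-f^*$ lies in one of $N$ fixed linear subspaces of dimension at most $D+1$, with projections $Q_i$. Hence
$$
\|\widehat f-f^*\|\le2\|f-f^*\|+2\max_i\|Q_iU\|.
$$
Since $\mathrm Ee^{\|Q_iU\|^2/4}\le2^{(D+1)/2}$, Jensen's inequality gives $\mathrm E\max_i\|Q_iU\|^2\le4\log(N2^{(D+1)/2})$. ∎

### A.2. Proof of Lemma 2.1

(i) Let $|J|\le s$ and $\|\Delta_{J^c}\|_1\le3\|\Delta_J\|_1$. Split $J^c$ into blocks $J_1,J_2,\dots$ of size $99s$, in decreasing order of $|\Delta_j|$. Then $\sum_{i\ge2}\|\Delta_{J_i}\|\le\|\Delta_{J^c}\|_1/\sqrt{99s}$, and so
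$$
\|X\Delta\|\ge\sqrt{\tfrac12}\,\|\Delta_{J\cup J_1}\|-\sqrt{\tfrac32}\,\frac{3\|\Delta_J\|_1}{\sqrt{99s}}\ge\frac{\|\Delta_J\|_1}{3\sqrt s}.
$$

(ii) Apply Lemma A.1 to the at most $p^s$ spaces spanned by $u_1,\dots,u_k$ and $s$ columns of $X$. The squared distance from $X\theta$ to their union is at most $\sum_{i>k}d_i(v_i'\beta)^2\le r^2d_{k+1}$. ∎

### A.3. Proof of Theorem 2.1

Throughout, $C_0$ is sufficiently large. In particular $p$ is large, $q\ge p/2$, $\omega\le2/C_0$ and $\gamma^2\le1/(10C_0)$.

**Step 1 (the design and the signal).** Let $v=\mathbf 1_J/\sqrt s$ and $w=\mathbf 1_{J^c}/\sqrt q$. Write any $h\in\mathbb R^p$ as $h_vv+h_ww+h_1+h_2$, where $h_1$ and $h_2$ have zero sum and are supported on $J$ and $J^c$ respectively. Since $v'Sv=1$, $w'Sw=\bar\mu$ and $v'Sw=\alpha$,
$$
h'Sh=\|h_1\|^2+(1-\omega)\|h_2\|^2+\gamma^2h_v^2+\bar\mu\,(h_w+\alpha h_v/\bar\mu)^2.\tag{A.1}
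$$
Thus $S$ is positive definite. Its two eigenvalues on $\mathrm{span}(v,w)$ sum to $1+\bar\mu$, and the larger is at least $\bar\mu$. All others are at most one. Hence $\bar\mu\le\mu\le\bar\mu+1$, $d_2\le1$ and $R_2\le1+r^2$.

If $\|h\|=1$ and $\|h\|_0\le100s$, then $h_w^2\le100s/q$. Therefore
$$
|h'Sh-1|\le\omega+2\alpha|h_w|+\bar\mu h_w^2\le\omega+20\sqrt{\bar\mu s/q}+100\bar\mu s/q\le\tfrac12 .
$$
So $X$ is $s$-regular, and $T\gtrsim\sqrt{\mu R_1R_2}$ by Lemma 2.1(i).

Put $M=r\sqrt{\bar\mu}$, so that $T=M\sqrt{s\log p}$. Choose
$$
\delta=Mv,\qquad \beta=-(\alpha M/\bar\mu)\,w=-r\sqrt{1-\gamma^2}\,w.
$$
Then $\theta\in\Theta(s,r)$, and (A.1) gives $\|X\theta\|^2=\gamma^2M^2=T/10$.

**Step 2 (an event for the noise).** The vector $X'U$ is $N(0,S)$. For $j\in J$, let $Z_j=X_j'U$. Enlarging the probability space if needed, write $X_j'U=Z_j+\sqrt\omega Z_0$ for $j\in J^c$. Here these $Z_j$ are independent $N(0,1-\omega)$, and $Z_0\sim N(0,1)$ is independent of them. Let $z=\frac14\sqrt{\log p}$. We claim that the following hold together with probability at least $0.9$:

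- **(a)** $\max_{j\in J}|Z_j|\le2\sqrt{\log p}$ and $U'X\theta\le T/10$.
- **(b)** Among $j\in J^c$, at least $p^{0.9}$ have $Z_j>z$ and at least $p^{0.9}$ have $Z_j<-z$.
- **(c)** $|\sum_{j\in J^c}\phi(Z_j)|\le40\sqrt q$ for every odd 1-Lipschitz function $\phi$.

Event (a) fails with probability at most $1/p+e^{-T/20}$. Each count in (b) is binomial with mean at least $q\,\mathrm P(N(0,1)>\sqrt2z)=p^{15/16-o(1)}$. By Chebyshev's inequality, (b) fails with probability tending to zero as $p\to\infty$. For (c),
$$
\Big|\sum_{j\in J^c}\phi(Z_j)\Big|\le\int_0^\infty\Big|\sum_{j\in J^c}\mathrm{sign}(Z_j)1\{|Z_j|>x\}\Big|\,dx .
$$
The right side does not depend on $\phi$ and has mean at most $\sqrt q\int_0^\infty e^{-x^2/4}dx=\sqrt{\pi q}$. So (c) fails with probability below $0.05$. This proves the claim, and we work on this event from now on.

**Step 3 (optimality conditions).** Let $\widehat\theta\in\mathcal E(Y)$, $h=\widehat\theta-\theta$ and $g=X'(Y-X\widehat\theta)=X'U-Sh$. Then $2g$ is a subgradient of the penalty at $\widehat\theta$. By symmetry of the penalty, $g'(\widehat\theta-Q\widehat\theta)\ge0$ for every signed permutation $Q$. Taking $Q$ to be a reflection gives, for all $i\ne j$,
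$$
g_j\widehat\theta_j\ge0,\qquad(g_i-g_j)(\widehat\theta_i-\widehat\theta_j)\ge0,\qquad(g_i+g_j)(\widehat\theta_i+\widehat\theta_j)\ge0.\tag{A.2}
$$
The vector $\theta$ is constant on $J$ and on $J^c$. By (2.1), there are therefore scalars $c$ and $c'$ such that
$$
g_j+\widehat\theta_j=Z_j+c\quad(j\in J),\qquad g_j+(1-\omega)\widehat\theta_j=Z_j+c'\quad(j\in J^c).\tag{A.3}
$$

Suppose, for a contradiction, that $\|Xh\|^2<T/160=\gamma^2M^2/16$. By (A.1), $|h_v|\le M/4$, $|h_w|\le(1+\gamma)r/4$ and $\|h_2\|^2\le T/80$. Consequently
$$
v'\widehat\theta\ge\tfrac34M,\qquad -2r\le w'\widehat\theta\le-\tfrac r2,\qquad \|\widehat\theta_{J^c}\|^2\le4r^2+\tfrac T{80}<p^{0.9}.\tag{A.4}
$$

**Step 4 ($g'v$ is large).** By (b), at least $p^{0.9}$ indices in $J^c$ have $|Z_j+c'|>z$. By (A.4), one of them, say $i$, has $|\widehat\theta_i|\le1$. Then (A.3) gives $|g_i|\ge z-1\ge\frac15\sqrt{\log p}$.

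By (A.2), (A.3) and (a), the entries of $\widehat\theta_J$ differ by at most $4\sqrt{\log p}$. Their average is at least $\frac34M/\sqrt s\ge\frac34C_0\sqrt{\log p}$. Hence $\widehat\theta_j>|\widehat\theta_i|$ for all $j\in J$, and (A.2) gives $g_j\ge|g_i|$. It follows that
$$
M\,g'v\ge T/5.\tag{A.5}
$$

**Step 5 ($g'w$ is small).** Consider the points $\pm(Z_j+c',\,g_j)$, $j\in J^c$. By (A.2) and (A.3), any two distinct such points are joined by a line with slope in $[0,1]$. Interpolate linearly and extend by constants. This gives an odd, nondecreasing, 1-Lipschitz function $\phi$ with $g_j=\phi(Z_j+c')$. The function $\psi(x)=x-\phi(x)$ has the same three properties, and $(1-\omega)\widehat\theta_j=\psi(Z_j+c')$.

If $c'\ge0$, then (c) gives
$$
(1-\omega)\,w'\widehat\theta\ge q^{-1/2}\sum_{j\in J^c}\psi(Z_j)\ge-40.
$$
This contradicts (A.4), because $r\ge C_0$. Thus $c'<0$, and
$$
g'w\le q^{-1/2}\sum_{j\in J^c}\phi(Z_j)\le40.\tag{A.6}
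$$

**Step 6 (conclusion).** By (A.5), (A.6) and $T\ge C_0^2r$,
$$
g'\theta=M\,g'v-\|\beta\|\,g'w\ge T/5-40r\ge T/6 .
$$
On the other hand, (a) and the Cauchy–Schwarz inequality give
$$
g'\theta=(U-Xh)'X\theta\le T/10+T/40=T/8.
$$
This is a contradiction. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 3.1

If $k=\rho$, both penalty levels vanish. The estimator is then least squares and its risk is $k$. So assume $k<\rho$, and put $\nu=\min(1,d_{k+1})$.

**Step 1 (profiling).** We follow Theorem 3.1 of Chernozhukov et al. (2017). Let
$$
\mathsf P=\sum_{i\le\ell}\frac{d_i}{d_i+\lambda_2}u_iu_i',\qquad \mathsf K=I_n-\mathsf P .
$$
Minimizing over $\beta$ shows that $X\widehat\beta=\mathsf P(Y-X\widehat\delta)$, and that $\widehat\delta$ minimizes $\|\mathsf K^{1/2}(Y-X\delta)\|^2+\lambda_1\|\delta\|_1$. From here on, $\beta$ and $\delta$ denote the true components, $J$ is the support of $\delta$, and $\Delta=\widehat\delta-\delta$. Then
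$$
X\widehat\theta-X\theta=\mathsf PU-\mathsf KX\beta+\mathsf KX\Delta.\tag{B.1}
$$
Since $d_{\ell+1}\le d_{k+1}\le\lambda_2$, the spectral form of $\mathsf P$ gives
$$
\Big(1+\frac{\mu}{\lambda_2}\Big)^{-1}I\preceq\mathsf K\preceq I,\qquad\|\mathsf K^{1/2}X\|^2\le\lambda_2,\qquad\mathrm{tr}\,\mathsf P^2\le k+\frac{\ell-k}{t^2}.\tag{B.2}
$$

**Step 2 (splitting the noise).** Let $\Pi=\sum_{i\le k}u_iu_i'$, which commutes with $\mathsf K$. Define the closed convex set
$$
\mathcal B=\{u:\ \|X'\mathsf K(I-\Pi)u\|_\infty\le\lambda_1/4\}.
$$
The variable $X_j'\mathsf K(I-\Pi)U$ has variance at most $\|(I-\Pi)X_j\|^2\le\nu$. A union bound gives $\mathrm P(U\notin\mathcal B)\le pe^{-\log(2p)}=1/2$.

Let $U_0$ be the projection of $U$ onto $\mathcal B$. As in Bellec and Tsybakov (2017), we use Gaussian isoperimetry to avoid an exceptional event. For a set of probability at least $1/2$, it gives $\mathrm P(\|U-U_0\|>x)\le\mathrm P(N(0,1)>x)$ for $x\ge0$ (Borell, 1975). Hence $\mathrm E\|U-U_0\|^2\le1/2$. Write
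$$
\mathsf K^{1/2}(X\beta+U)=\mathsf K^{1/2}(I-\Pi)U_0+e,\qquad e=\mathsf K^{1/2}\{X\beta+\Pi U+(I-\Pi)(U-U_0)\}.
$$
By (B.2), $\mathrm E\|e\|^2\le2\lambda_2r^2+2k+1$.

**Step 3 (the basic inequality).** Let $V=\|\mathsf K^{1/2}X\Delta\|$. Comparing the profiled objective at $\widehat\delta$ and at $\delta$, and using $U_0\in\mathcal B$, we get
$$
\begin{aligned}
V^2&\le2(X\beta+U)'\mathsf KX\Delta+\lambda_1(\|\Delta_J\|_1-\|\Delta_{J^c}\|_1)\\
&\le2\|e\|V+\tfrac{\lambda_1}2\big(3\|\Delta_J\|_1-\|\Delta_{J^c}\|_1\big).
\end{aligned}
$$
Either the last bracket is negative, or the compatibility condition applies to $\Delta$. In both cases the bracket is at most $3\sqrt s\|X\Delta\|/\kappa$. By (B.2), $\|X\Delta\|\le\sqrt{1+\mu/\lambda_2}\,V$. Therefore
$$
V\le2\|e\|+\frac{3\lambda_1}{2\kappa}\sqrt{s(1+\mu/\lambda_2)}.
$$
Now $\lambda_1^2=32\nu\log(2p)$ and $\nu(1+\mu/\lambda_2)\le1+\mu/t$, so
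$$
V^2\le8\|e\|^2+144(1+\mu/t)R_1 .
$$
By (B.1) and (B.2), the risk is at most $3(\mathrm{tr}\,\mathsf P^2+\lambda_2r^2+\mathrm EV^2)$. The result follows, since $R_1\ge\log2$ absorbs the additive constant. ∎

### B.2. Proof of Corollary 3.1

Let $k$ attain $R_2$. The bound of Theorem 3.1 is then at most $(1+\mu/t)R_1+tR_2+(\ell-k)/t^2$.

For (i), take $\ell=k$ and $t=t_0:=\max\{1,\sqrt{\mu R_1/R_2}\}$.

For (ii), take $\ell=\rho$ and $t=\max\{t_0,(\rho/R_2)^{1/3}\}$. Since $R_2\le\rho$, we have $\rho^{1/3}R_2^{2/3}\le\sqrt{\rho R_2}$, which proves the last claim in (ii).

For (iii), we use the standard device of splitting Gaussian noise. Draw $W\sim N(0,I_n)$ and set $Y^\pm=(Y\pm W)/\sqrt2$. These are independent observations from (1.1) with coefficient $\theta/\sqrt2\in\Theta(s,r)$. On $Y^+$, compute lava with $\ell=k$ for all $k\le\rho$ and $t\in\{1,\dots,p\}$. Output $\sqrt2$ times the fitted vector nearest to $Y^-$.

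Since $\mu\le p$, the candidate with the optimal $k$ and $t=\min\{\lceil t_0\rceil,p\}$ satisfies the bound in (i). By Lemma A.1, applied conditionally on $Y^+$, selection costs a constant factor and an additive $O(\log(2p))$. Each fit is a convex quadratic program. Solving it to additive accuracy one changes only the constants in Step 3 above. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

Let $F=(A,B)$ be a $D\times p$ matrix with independent entries uniform on $\{\pm D^{-1/2}\}$, where $A$ has $q$ columns. We use the standard restricted isometry and singular value bounds for such matrices (Vershynin, 2012, Theorems 5.65 and 5.39). For $C_1$ large, they imply that with probability at least $1-6e^{-c_1D}$:

- $\frac34\|h\|^2\le\|Fh\|^2\le\frac54\|h\|^2$ whenever $\|h\|_0\le100s$;
- the $D$ singular values of $F$, and those of $B$, lie in $[\frac12\sqrt{p/D},\,2\sqrt{p/D}]$.

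Let $G$ be diagonal with $G_{jj}=(1-\|H_j\|^2)^{1/2}$, so that $0.99\le G_{jj}^2\le1$. Set
$$
X=\begin{pmatrix}AG&B\\ H&0\end{pmatrix}.
$$
The columns have unit norm. On $100s$-sparse vectors, $\|Xh\|^2/\|h\|^2$ lies between $0.75\cdot0.99$ and $1.25+0.01$, so $X$ is $s$-regular. Also $\mu\le\|F\|^2+\|H\|^2\le5p/D$. The matrix $X$ differs from a matrix of rank $D$ by one of norm $\|H\|$, so $d_{D+1}\le\|H\|^2$. This proves (i).

For (ii), let $\beta$ vanish on the first $q$ coordinates and equal $-B'(BB')^{-1}AGx$ on the rest. The top block of $X(\beta+\delta)$ is then zero and the bottom block is $Hx$. Finally,
$$
\|\beta\|\le2\sqrt{D/p}\,\|AGx\|\le3\sqrt{D/p}\,\|x\|.\qquad ∎
$$

### C.2. Proof of Theorem 4.2

Parts (i) and (ii) follow from Lemma 2.1 and Corollary 3.1. For the original lava, note that $\rho^{1/3}R_2^{2/3}\le\sqrt{nR_2}\le s^{(1+a+b)/2}$.

For (iii), suppose that such a predictor exists. We use it to build a test that contradicts Assumption N. Regressing one coordinate on the others follows Bresler et al. (2018), Buhai et al. (2024) and Kelner et al. (2024).

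**Step 1 (the planted law is a regression).** The planted precision matrix is $I+\xi\xi'$. Hence, given $(H,x)$,
$$
y\sim N\big(\tfrac12Hx,\ \tfrac12I_m\big).\tag{C.1}
$$
Given $x$, the entries of $Hx$ are independent centered Gaussians with variance $L-L^2/(L+2)$, which tends to $2$.

**Step 2 (parameters).** Let $c=(a+b-1)/2\in(0,1]$ and $\eta=\min(\varepsilon/2,0.1)$. Given $L$, set
$$
s=\lceil(L\log L)^{1/c}\rceil,\quad N=\lfloor s/L\rfloor,\quad D=\lfloor s^a/2\rfloor,\quad p=\lfloor s^bD/5\rfloor,\quad r=39L\sqrt{sD/p}.
$$
All of these are polynomially bounded in $L$. We have $L\le s$, $L=o(s^c)$ and $L=s^{c-o(1)}$. Thus $Nm=s^{1+c-c\eta-o(1)}$, and the assumed risk bound $s^{1+c-\varepsilon}$ is $o(Nm)$.

**Step 3 (the test).** Given the input $(y,H)$, generate $N-1$ independent planted instances. Insert the input among them at a uniformly random position $I$. Stack the responses into $\mathbf y$, and let $\mathbf H$ be the block diagonal matrix of the $N$ designs. If $\|\mathbf H\|>3L$, answer "null".

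Otherwise, apply Theorem 4.1 to $\mathbf H/(30L)$ to obtain $X$. Its hypotheses hold for large $L$. Indeed, $a>1$ gives $s\log p=o(D)$, and $b>0$ gives $D=o(p)$. Moreover $Nq\le s^{1+c}=o(p)$, because $1+c<a+b$.

Draw independent $W\sim N(0,I_{Nm})$ and $W_0\sim N(0,I_D)$. Run the predictor, with its polynomial time limit, on $X$, $s$, $r$ and
$$
Y=\begin{pmatrix}W_0\\ \sqrt{2/3}\,(\mathbf y+W)\end{pmatrix}.
$$
Let $\widehat f_I$ and $W_I$ be the blocks of its output and of $W$ that correspond to the input instance. Answer "planted" if and only if
$$
(y-W_I)'\widehat f_I>m^{1/4}\|\widehat f_I\|.\tag{C.2}
$$

**Step 4 (the null law).** Here $y$ and $W_I$ are independent $N(0,I_m)$ vectors, independent of everything else. The predictor sees them only through $y+W_I$. So $y-W_I\sim N(0,2I_m)$ is independent of $\widehat f_I$. Event (C.2) then has probability at most $\mathrm P(N(0,2)>m^{1/4})\to0$.

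**Step 5 (the planted law).** Let $\mathbf x$ stack the $N$ hidden vectors, so that $\|\mathbf x\|_0=\|\mathbf x\|^2=NL\le s$. Let $\mathcal G$ be the event that $\|\mathbf H\|\le3L$ and the conclusions of Theorem 4.1 hold.

Given $\mathbf x$, each block of $\mathbf H$ has independent Gaussian rows with covariance at most $I_q$. Its norm therefore exceeds $\sqrt m+\sqrt q+L\le3L$ with probability at most $2e^{-L^2/2}$ (Vershynin, 2012, Corollary 5.35). Hence $\mathrm P(\mathcal G)\to1$.

On $\mathcal G$, the design is $s$-regular with $\mu\le s^b$ and $p\le s^3$. For large $L$,
$$
n=D+Nm\le s^a+s^{1+c}\le s^{1+b}\le s^3 .
$$
Also $r^2\lesssim L^2s^{1-b}=o(s^a)$, so $R_2\le D+r^2/100\le s^a$. Thus $(X,r)\in\mathcal C_s(a,b)$.

By (C.1), given $(\mathbf H,\mathbf x,X)$, the vector $Y$ is Gaussian with identity covariance and mean $(0',(\mathbf H\mathbf x)'/\sqrt6)'$. Apply Theorem 4.1(ii) to $30L\mathbf x/\sqrt6$, whose norm is at most $13L\sqrt s$. On $\mathcal G$, it shows that this mean equals $X\theta$ for some $\theta\in\Theta(s,r)$. The assumed risk bound therefore applies.

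The $N$ instances are independent and identically distributed, so $I$ is independent of the assembled problem and of the output. With $f_I=Hx/\sqrt6$, this gives
$$
\mathrm E\big[1_{\mathcal G}\|\widehat f_I-f_I\|^2\big]\le s^{1+c-\varepsilon}/N=o(m).
$$
Hence $\|\widehat f_I-f_I\|=o_P(\sqrt m)$. By Step 1 and the law of large numbers,
$$
\|f_I\|^2=\tfrac m3+o_P(m),\qquad(y-W_I)'f_I=\tfrac m{\sqrt6}+o_P(m),\qquad\|y-W_I\|=O_P(\sqrt m).
$$
The left side of (C.2) is thus $m/\sqrt6+o_P(m)$, while the right side is $O_P(m^{3/4})$. The test answers "planted" with probability tending to one, contradicting Assumption N. ∎

### C.3. Proof of Theorem 4.3

For the upper bound, let $k$ be the number of indices with $\tau^2d_i\ge1$. Repeat the proof of Lemma 2.1(ii) conditionally on $\beta$, and then average. The risk is
$$
\lesssim s\log(2p)+k+\tau^2\sum_{i>k}d_i\le s\log(2p)+2R_\tau .
$$

For the lower bound, use the construction of Section C.2 with $\eta=\min(\varepsilon/2,0.1)$ and
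$$
s=L,\quad N=1,\quad D=\lfloor s^{1+\varepsilon}/2\rfloor,\quad p=s^6,\quad r=39L\sqrt{sD/p},\quad \tau=r\log s .
$$
The hypotheses of Theorem 4.1 hold for large $L$. On $\mathcal G$, at most $m$ of the eigenvalues $d_i$ with $i>D$ are non-zero, and each is at most $1/100$. So
$$
R_\tau\le D+\tau^2m/100=D+O(D\log^2s/s)\le s^{1+\varepsilon}.
$$

Draw an independent $\beta^*\sim N(0,\tau^2I_p)$. Run the predictor on $Y+X\beta^*$, subtract $X\beta^*$ from its output, and apply the test (C.2). Step 4 is unchanged.

Under the planted law, condition on $(H,x,X)$ in $\mathcal G$. The dense part is now $\beta+\beta^*$, where $\beta$ is fixed and $\|\beta\|\le r$. Its law is within total variation distance $r/\tau\to0$ of $N(0,\tau^2I_p)$. The assumed risk bound $s^{2-\varepsilon}$ is $o(m)$. Markov's inequality therefore gives $\|\widehat f_I-f_I\|=o_P(\sqrt m)$, and the end of Step 5 applies. ∎
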